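# Borrowing from cluster-mates under restricted missingness at random in cluster-randomized trials: efficiency bounds, minimax risk, and higher-order assumptions

Claude

*Autonomous unpublished manuscript*

**Summary.** Doubly-robust estimators for cluster-randomized trials with missing outcomes rest on restricted missingness at random (rMAR): given treatment and covariates, each missingness indicator is independent of the cluster's outcomes. These estimators do not predict a missing outcome from the observed outcomes of cluster-mates, and have been considered inefficient when outcomes are correlated. However, rMAR restricts the indicators only one at a time, and we ask how much borrowing it permits. We show that it permits none. Under nondegeneracy conditions, the doubly-robust estimator with constant weights attains the semiparametric efficiency bound under arbitrary within-cluster dependence, and the intracluster correlation is not identified. For normal, beta-binomial and related outcomes, we prove a matching finite-sample minimax bound, in which cluster size enters only through the condition number of the outcome covariance matrix. For the same outcomes, we derive the efficiency bound when every $k$ indicators are jointly ignorable. Its exact worst-case ratio to the bound under full ignorability is given by a Chebyshev polynomial and tends to one geometrically in $k$. A closed-form doubly-robust estimator achieves this guarantee.

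## 1. Introduction

A cluster-randomized trial (CRT) assigns treatment to whole groups, whose members tend to have similar outcomes. There are therefore two sources of information about a missing outcome: baseline covariates, and the observed outcomes of cluster-mates. Mixed models and multilevel multiple imputation use both. The doubly-robust estimators of Prague et al. (2016) and Wang, Li and Wang (2024) predict missing outcomes from covariates only.

These estimators assume restricted missingness at random (rMAR). Wang et al. (2024) proved that their estimator is efficient when individuals are conditionally independent given treatment and covariates, so that no residual intracluster correlation remains. For dependent outcomes, they concluded from the theory of coarsened data (Tsiatis, 2006) that a more precise estimator exists (their Supplementary Material C.3). They set it aside because a cluster of size $N$ could require $2^N$ regressions.

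That theory requires the whole missingness pattern to be ignorable. In contrast, rMAR, as stated in these papers and by Chen, Tchetgen Tchetgen and Wang (2018), concerns one indicator at a time. The distinction matters in practice. Suppose that villages are randomized and that unrecorded households move away together, each with the same probability. No individual's missingness is related to any outcome. Yet two people who are both missing are more likely to share a household, and hence to have similar outcomes. To our knowledge, it has not been asked how much borrowing the one-at-a-time assumption supports, or how many indicators must be jointly ignorable for borrowing to pay.

We answer both questions. Under rMAR, we (i) prove that the estimator of Wang et al. (2024) is efficient under arbitrary nondegenerate dependence, and characterize the sets of missingness patterns for which this holds, (ii) give a finite-sample lower bound for clusters of any size, and (iii) determine which moments of the outcomes are identified.

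We then introduce rMAR of order $k$, which interpolates between rMAR and full ignorability. We characterize its influence functions, find the exact worst-case cost of stopping at order $k$, and construct doubly-robust estimators that need only $k$-wise response probabilities.

## 2. Notation and assumptions

We consider $m$ fully enrolled clusters and omit the cluster index. A cluster has size $N$, treatment $A\in\{0,1\}$, outcomes $Y=(Y_1,\dots,Y_N)^\top$, and indicators $R=(R_1,\dots,R_N)^\top$, with $R_j=1$ if $Y_j$ is observed. Let $B$ collect the observed baseline information, including $N$ and any covariate missingness indicators, and let $Z=(A,B)$. We observe $O=(Z,R,R\circ Y)$, where $\circ$ is the element-wise product. For a set $S$ of individuals, write $R^S=\prod_{j\in S}R_j$.

**Assumption 1 (Super-population).** The vectors $(Z,Y,R)$ are independent and identically distributed across clusters, $N$ is bounded, and $E|Y|^2<\infty$.

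**Assumption 2 (Cluster randomization).** $A$ is independent of $B$, and $\pi_a=P(A=a)\in(0,1)$ is known.

**Assumption 3 (rMAR of order $k$).** For every $S$ with $|S|\le k$, $E[R^S\mid Y,Z]=\kappa_S(Z)$ does not depend on $Y$. The probabilities $\kappa_j=P(R_j=1\mid Z)$ are bounded away from zero.

Let $\mathcal M_k$ be the set of laws satisfying Assumptions 1–3. Assumption 3 says that any $k$ indicators are jointly independent of $Y$ given $Z$. Thus $\mathcal M_1$ is the rMAR model, the models shrink as $k$ grows, and $\mathcal M_\infty$ is the model in which $R$ and $Y$ are independent given $Z$.

**Example 1.** Let $N=2$, and let an unobserved $X$ equal $1$ or $-1$ with equal probability. Suppose that $E[Y_j\mid X]=X$ and that $R$ is independent of $Y$ given $X$. Given $X$, each indicator is Bernoulli$(1/2)$. The two are equal if $X=1$ (one household) and independent if $X=-1$ (two households). Then rMAR holds. Generalized least squares with working correlation $\rho$ gives weight $n/\{1+(n-1)\rho\}$ to the mean of a cluster with $n$ observed outcomes. It converges to $-\rho/(4+\rho)$, although $E[Y_j]=0$. Classical missingness at random fails here, because the probability of losing both outcomes depends on $Y$.

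With $w=N^{-1}\mathbf 1_N$ and $\mu_a=E[w^\top Y\mid A=a]$, the estimand is the cluster-average treatment effect
$$\Delta=f(\mu_1,\mu_0),$$
where $f$ is continuously differentiable with nonzero gradient $(f_1',f_0')$. Let $\eta(Z)=E[Y\mid Z]$, $e=Y-\eta(Z)$, $\Sigma=\mathrm{Var}(Y\mid Z)$ and $\omega=f_A'/\pi_A$.

Let $\mathcal C_k$ be the set of weight vectors $c(R,Z)\in\mathbb R^N$ whose entries are polynomials of degree at most $k$ in $R$, with $(1-R_j)c_j=0$ almost surely. We call $c$ *calibrated* if $E[c\mid Z]=w$. Define
$$U_a(c,\eta)=w^\top\eta(a,B)+\frac{I\{A=a\}}{\pi_a}\,c^\top\{Y-\eta(Z)\},\tag{1}$$
$$\phi_c=\sum_{a=0}^1f_a'\{U_a(c,\eta)-\mu_a\}=\phi_B+\omega\,c^\top e,$$
where $\phi_B=\sum_af_a'\{w^\top\eta(a,B)-\mu_a\}$.

The constant-weight estimator of Wang et al. (2024) averages (1) with $c_j^{\rm dr}=R_j/(N\kappa_j)$ and estimated nuisance functions. Its machine learning version has influence function $\phi=\phi_{c^{\rm dr}}$ and asymptotic variance $v^{\rm dr}=E[\phi^2]$.

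We write $v_k$ for the semiparametric efficiency bound for $\Delta$ in $\mathcal M_k$ at the true law $P$. Formal definitions are in Supplementary Material A, and proofs are in Supplementary Material B. Assumptions 4–6 below describe the law at which a bound is evaluated. They are not added to the model.

## 3. Efficiency of doubly-robust estimation under rMAR

### 3.1 The efficiency bound under arbitrary dependence

**Assumption 4 (Nondegeneracy).**

1. There are a set of patterns $\mathcal R(Z)\subseteq\{0,1\}^N$ and a constant $p_0>0$ such that $P(R=r\mid Y,Z)$ is at least $p_0$ on $\mathcal R(Z)$ and is zero elsewhere.
2. For each $j$, every affine function on $\mathcal R(Z)$ that vanishes whenever $r_j=0$ is a multiple of $r_j$.
3. If a square-integrable function of $(Y,Z)$ equals, for every $j$, a function of $(Y_{-j},Z)$ almost surely, then it is a function of $Z$.

Assumption 4(2) holds if every pattern with one or two missing outcomes can occur. Assumption 4(3) excludes exact functional relations among outcomes. By Fubini's theorem, it holds whenever $Y$ has a positive conditional density with respect to a product measure. The outcomes may be discrete or continuous and strongly dependent, and the indicators may be dependent too.

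**Theorem 1.** *Suppose that $P\in\mathcal M_1$ satisfies Assumption 4.*

1. *The efficiency bound is $v_1=v^{\rm dr}$.*
2. *Every asymptotically linear estimator that is regular in $\mathcal M_1$ has influence function $\phi+(A-\pi_1)b(B)$ for some function $b$.*
3. *If individuals are exchangeable within clusters under $P$, the bound is still $v^{\rm dr}$ in the submodel of exchangeable laws.*

Theorem 1 removes the conditional independence assumption from the efficiency result of Wang et al. (2024), and shows that no more precise regular estimator exists in $\mathcal M_1$. By part 2, estimators can differ only through imperfect covariate adjustment. The reason is that predicting $Y_j$ from $Y_l$ creates a term in $(1-R_j)R_le_l$, whose mean is not controlled by rMAR.

Part 3 covers, at exchangeable laws, the model of Wang et al. (2024), which also assumes identically distributed individuals. At non-exchangeable laws, that extra assumption can be exploited through unequal weights, as in their Proposition 1.

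Assumption 4(2) fails if, for example, one member is always observed while others can be missing. That member's outcome then acts as a covariate. The next result shows that the condition is exactly the one needed.

**Proposition 1.** *Fix $N$, suppose there are no covariates, and take any law of $R$ with all $\kappa_j>0$ whose support violates Assumption 4(2). Then $v_1<v^{\rm dr}$ for some nondegenerate normal $Y$ independent of $R$.*

### 3.2 A finite-sample bound for clusters of any size

Theorem 1 lets $m$ grow with $P$ fixed. Since $p_0$ can be exponentially small in $N$, the bound might conceivably be driven by patterns that no trial would ever contain. We rule this out at laws that are favorable to borrowing.

**Assumption 5 (Linear regressions).** Under $P$, $R$ is independent of $Y$ given $Z$. For every $S$, $E[e\mid e_S,Z]$ is linear in $e_S$. The matrix $\Sigma$ is positive definite, with condition number at most a constant $\chi>1$.

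Linearity holds for normal outcomes, binary outcomes with a beta-distributed cluster prevalence, and Poisson outcomes with a gamma-distributed cluster rate. Under compound symmetry with correlation $\rho>0$, we can take $\chi=\{1+(N-1)\rho\}/(1-\rho)$, which is close to the design effect when $\rho$ is small.

**Assumption 6 (Overlap and moments).** For constants $\delta>0$ and $K\ge1$:

1. $\kappa_j\ge\delta$ and $P(R_j=0\mid R_{-j},Z)\ge\delta$ for all $j$.
2. $E[x^4\mid Z]\le K^4E[x^2\mid Z]^2$ whenever $x$ is affine in $R$ or linear in $e$.
3. $E[\phi^4]\le K^4E[\phi^2]^2$.

For normal outcomes and conditionally independent indicators satisfying Assumption 6(1), Assumption 6(2) holds with $K$ depending only on $\delta$.

Let $\mathcal U_\varepsilon$ be the set of laws $P'\in\mathcal M_1$ that have the same $\kappa_j$ as $P$ and satisfy $|dP'/dP-1|\le\varepsilon$.

**Theorem 2.** *Let $\Delta=\mu_1-\mu_0$, and suppose that $P\in\mathcal M_1$ satisfies Assumptions 5 and 6. There is a constant $C$, depending only on $(K,\delta)$, such that if $\varepsilon=C(\chi^2/m)^{1/6}\le1/2$, then*
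$$(1-3\varepsilon^2)\frac{v^{\rm dr}}m\;\le\;\inf_{\widetilde\Delta}\sup_{P'\in\mathcal U_\varepsilon}E_{P'}\big[\{\widetilde\Delta-\Delta(P')\}^2\big]\;\le\;(1+\varepsilon)\frac{v^{\rm dr}}m.$$
*The infimum is over all estimators.*

Theorem 2 requires no regularity of the estimator and allows the response probabilities to be known. For fixed $(K,\delta)$, it gives the exact limiting risk whenever $\chi^2/m\to0$, however quickly the clusters grow. We have not optimized $C$.

The proof gives an explicit least favorable direction. It tilts the observed data along $\phi$, and then shifts the unobserved outcomes so that each indicator is again independent of $Y$.

### 3.3 Identification of the intracluster correlation

**Proposition 2.** *Fix $N$, and suppose that there are no covariates and that outcomes take finitely many values. Let $P\in\mathcal M_k$ give positive probability to every $(r,y)$ in arm $a$. Then $E[h(Y)\mid A=a]$ takes the same value at all laws in $\mathcal M_k$ with the observed-data law of $P$ if and only if $h$ is a sum of functions of at most $k$ outcomes each.*

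Thus rMAR identifies means and variances, but not the intracluster correlation. Estimators that weight pairs by their joint response probability (Chen et al., 2018) implicitly use rMAR of order 2.

**Remark 1.** rMAR still bounds the correlation from above. Since $E[(c^{\rm dr})^\top e\mid Y,Z]=w^\top e$, the variance of $w^\top e$ is at most that of $(c^{\rm dr})^\top e$. Within an arm with exchangeable individuals and no covariates, this reads
$$\rho\le\frac{E[R_1R_2e_1e_2]}{\kappa^2E[e_1^2]}+\frac{1-\kappa}{\kappa(N-1)},$$
and the right side is identified.

## 4. Improving precision under higher-order rMAR

### 4.1 Efficiency bounds and the cost of stopping at order $k$

Lemma 2 in Supplementary Material B characterizes all influence functions in $\mathcal M_k$, for any outcome distribution. They are polynomials of degree at most $k$ in $R$. Under Assumption 5, the efficient one is also linear in the outcomes.

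Let $H_r$ be the inverse of the block of $\Sigma$ observed under pattern $r$, padded with zeros to size $N\times N$. Let $T_k$ be the Chebyshev polynomial of the first kind, and define
$$\theta_k=1\Big/T_k\!\left(\frac{\chi+1}{\chi-1}\right)\le2\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^k.$$

**Theorem 3.** *Suppose that $P\in\mathcal M_\infty$ satisfies Assumptions 4(1) and 5.*

1. *The efficiency bound in $\mathcal M_k$ is $v_k=E[\phi_B^2]+E[\omega^2V_k(Z)]$, where*
$$V_k(Z)=\min\big\{E[c^\top\Sigma c\mid Z]:c\in\mathcal C_k\text{ is calibrated}\big\}.\tag{2}$$
*In particular, $V_\infty(Z)=w^\top E[H_R\mid Z]^{-1}w$.*
2. *For every cluster size and every dependence among the indicators,*
$$v_\infty/v_k\ge1-\theta_k^2.\tag{3}$$
3. *For each $k$ and $\chi$, the right side of (3) is the infimum of the left side. It is approached by normal random-intercept laws under which all patterns occur.*

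Theorem 3 gives the worst-case price of each weakening of ignorability. At $k=1$, the right side of (3) is $4\chi/(\chi+1)^2$, the Kantorovich constant familiar from least squares (Bloomfield and Watson, 1975). An order of about $\sqrt\chi$ recovers most of the precision available under full ignorability, regardless of $N$.

### 4.2 Doubly-robust estimation

The guarantee (3) is achieved in closed form. Let the eigenvalues of $\Sigma$ lie in $[\lambda,\chi\lambda]$, where $\lambda$ may depend on $Z$. Define the polynomial $q$ of degree $k-1$ by
$$1-xq(x)=\theta_kT_k\!\left(\frac{\chi+1-2x/\lambda}{\chi-1}\right).$$
With $D_r=\mathrm{diag}(r)$, set
$$Q_r=D_r\,q(D_r\Sigma D_r),\qquad c^{(k)}=Q_R\,E[Q_R\mid Z]^{-1}w.\tag{4}$$

The matrix $E[Q_R\mid Z]$ involves only the probabilities $\kappa_S$ with $|S|\le k$. At $k=1$ we recover $c^{\rm dr}$. At $k=2$, under compound symmetry and exchangeable missingness,
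$$c_j^{(2)}\propto R_j\{1+(N-n-1)\rho\},\qquad n=\textstyle\sum_lR_l.$$
Each observed residual then receives more weight when more cluster-mates are missing.

To estimate $\Delta$, we split the clusters into a fixed number of folds of nearly equal size. For each fold, we fit $\widehat\eta$ and $\widehat c\in\mathcal C_k$ on the other folds, for example by substituting a working covariance and estimates of $\kappa_S$ into (4). We average $U_a(\widehat c,\widehat\eta)$ over all clusters to obtain $\widehat\mu_a$, and set $\widehat\Delta=f(\widehat\mu_1,\widehat\mu_0)$. Let $\widehat v$ be the sample variance of $\sum_a\widehat f_a'U_a(\widehat c,\widehat\eta)$. This is the cross-fitting scheme of Chernozhukov et al. (2018).

**Assumption 7 (Nuisance estimators).** The weights $\widehat c$ are uniformly bounded. For some bounded calibrated $c\in\mathcal C_k$, both $\|(\widehat c-c)^\top e\|_2$ and $\|\widehat\eta-\eta\|_2$ are $o_p(1)$, and
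$$\|E[\widehat c\mid Z]-w\|_2\,\|\widehat\eta-\eta\|_2=o_p(m^{-1/2}).$$
Here expectations and norms treat the fitted functions as fixed.

**Theorem 4.** *Given Assumptions 1–3 and 7, $\widehat\Delta$ is regular in $\mathcal M_k$,*
$$\sqrt m(\widehat\Delta-\Delta)\xrightarrow{d}N(0,E[\phi_c^2]),\qquad\widehat v\xrightarrow{P}E[\phi_c^2].$$
*If Assumptions 4(1) and 5 also hold, then $E[\phi_c^2]\le v_\infty/(1-\theta_k^2)$ when $c=c^{(k)}$, and $E[\phi_c^2]=v_k$ when $c$ minimizes (2).*

Valid inference needs neither linear regressions nor a correct working covariance. By Lemma 1, the estimating function (1) is unbiased if either the outcome regression or the probabilities $\kappa_S$, $|S|\le k$, are correctly specified.

## 5. Numerical illustration

Table 1 evaluates (3) under compound symmetry.

**Table 1.** Guaranteed efficiency $1-\theta_k^2$ relative to the bound under full ignorability, rounded down.

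| $N$ | $\rho$ | $k=1$ (rMAR) | $k=2$ | $k=3$ |
|---|---|---|---|---|
| 20 | 0.05 | 0.881 | 0.996 | 0.999 |
| 50 | 0.05 | 0.677 | 0.962 | 0.996 |
| 50 | 0.10 | 0.459 | 0.862 | 0.972 |

The worst cases in our proof have response rates that vary widely across clusters, and losses are often much smaller. Take $N=50$, $\rho=0.1$, no covariates and exchangeable missingness. If outcomes are observed independently with probability $0.8$, direct evaluation of (2) gives $v_\infty/v_1>0.995$. If the number observed is uniform on $\{0,\dots,50\}$, then $v_\infty/v_1=0.892$ and $v_\infty/v_2=0.983$, and the weights $c^{(2)}$ achieve $0.966$.

## 6. Discussion

Under rMAR, ignoring the outcomes of cluster-mates is optimal for regular estimation of the average treatment effect. A gain from borrowing depends on the further assumption that joint missingness is unrelated to the outcomes. Investigators who accept this for pairs or triples can recover most of the gain without modeling whole patterns.

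Efficiency under ignorability of the whole pattern goes back to Robins, Rotnitzky and Zhao (1994), whose projection approach we follow. Berrett (2024) and Xu et al. (2025) study efficient and approximately efficient estimators for nonmonotone patterns. Fang and Li (2026) note that efficient influence functions for censored outcomes in CRTs can contain products of different members' indicators. Park and Kang (2021) gain precision in multilevel observational studies through a conditional propensity score and an outcome covariance model, and our order-2 estimator is in the same spirit. Our results differ in treating the order of ignorability as the object of study, with a lower bound at each order. Zeng et al. (2025) establish asymptotic normality of the usual doubly-robust estimator with growing clusters, which Theorem 2 complements with a lower bound.

The no-self-censoring model (Sadinle and Reiter, 2017; Malinsky, Shpitser and Tchetgen Tchetgen, 2022) also restricts one indicator at a time. It conditions on all other outcomes and indicators, and leads to a different identifying formula.

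The polynomial in (4) is that of the Chebyshev iteration for linear systems (Saad, 2003). Polynomial approximations to inverse covariance matrices have been used in estimating equations (Qu and Lindsay, 2003) and in prediction with missing covariates (Le Morvan et al., 2020). Here the degree is dictated by the identifying assumption, and the approximation error equals a worst-case loss that no regular estimator can avoid.

Theorems 2 and 3 require linear regressions. For other outcomes, such as logistic-normal ones, Theorem 1 and Lemma 2 still apply, but our proof of (3) compares $c^{(k)}$ only with the best estimator that is linear in the outcomes. We have also not treated within-cluster sampling.

---

# Supplementary Material

## A. Definitions and cited results

A *path* is a family $P_t\in\mathcal M_k$ with $dP_t/dP=1+ts+o(t)$ uniformly, where the *score* $s$ is bounded. Differentiating Assumptions 2 and 3 shows that every score lies in the linear space $\mathcal S_k$ of bounded mean-zero functions such that

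- $E[s\mid Z]$ depends only on $B$;
- $\mathrm{Cov}(R^S,s\mid Y,Z)$ depends only on $Z$ whenever $|S|\le k$.

Conversely, for $s\in\mathcal S_k$ and $s_0=E[s\mid Y,Z]$, the formula
$$dP_t/dP=(1+ts_0)\{1+t(s-s_0)\}\tag{S1}$$
defines a path with score $s$. Indeed, the density ratio of $Z$ depends only on $B$, and $E_t[R^S\mid Y,Z]=\kappa_S+t\,\mathrm{Cov}(R^S,s\mid Y,Z)$. The observed-data score is $E[s\mid O]$.

A *gradient* is a mean-zero, square-integrable $\psi(O)$ with $\frac d{dt}\Delta(P_t)|_{t=0}=E[\psi s]$ along every path. The bound $v_k$ is the smallest variance of a gradient. It is attained by the unique gradient in the closure of the observed-data scores.

An estimator is *regular* if $\sqrt m\{\widetilde\Delta-\Delta(P_{1/\sqrt m})\}$ has the same limit law under $P_{1/\sqrt m}$ for all paths. Using only bounded scores enlarges the class of regular estimators, and so strengthens the lower bounds.

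We use three standard results.

- **Convolution theorem** (van der Vaart, 1998, Theorem 25.20). If the scores form a linear space, the limit law of a regular estimator is $N(0,v_k)$ convolved with another law.
- **Regularity criterion** (Le Cam's third lemma; van der Vaart, 1998, Example 6.7). An asymptotically linear estimator is regular if and only if its influence function is a gradient.
- **Van Trees inequality** (Gill and Levit, 1995). Consider a smooth family indexed by $|t|\le h$, with Fisher information $I(t)$ per cluster, along which $\Delta$ is linear with slope $\beta$. For any smooth density $\xi$ vanishing at $\pm h$, the maximum mean squared error of any estimator is at least $\beta^2/\{m\int I\xi+\int(\xi')^2/\xi\}$.

## B. Proofs

For a function $g$ of $O$, let $g(r)$ be its value at $(Z,r,r\circ Y)$, for a fixed $r\in\mathcal R(Z)$. Thus $g(r)$ does not involve $Y_j$ when $r_j=0$. Under Assumption 4(1), $g(r)$ is square-integrable whenever $g$ is.

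We say that $g$ has *degree at most $k$* if $r\mapsto g(r)$ almost surely agrees on $\mathcal R(Z)$ with a polynomial of that degree. This amounts to finitely many linear relations among the values $g(r)$, with coefficients determined by $\mathcal R(Z)$. It is therefore preserved by integration over $Y$, or over part of $Y$, at fixed $(r,Z)$.

Write $p(r\mid Z)=P(R=r\mid Z)$. If $g$ has degree at most $k$, Assumption 3 gives
$$E[g\mid Y,Z]=\sum_rp(r\mid Z)\,g(r).\tag{S2}$$

### B.1 Two lemmas

**Lemma 1.** *Let $P\in\mathcal M_k$, let $c\in\mathcal C_k$ be bounded, and let $\widetilde\eta(Z)$ be square-integrable. Then*
$$E[U_a(c,\widetilde\eta)]-\mu_a=E\big[(E[c\mid Z]-w)^\top(\eta-\widetilde\eta)\,\big|\,A=a\big].$$
*If $c$ is calibrated, then $\phi_c$ is a gradient.*

*Proof.* Assumption 3 gives $E[c\mid Y,Z]=E[c\mid Z]$. By Assumption 2,
$$E[U_a(c,\widetilde\eta)]=E\big[w^\top\widetilde\eta+E[c\mid Z]^\top(\eta-\widetilde\eta)\,\big|\,A=a\big].$$
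Subtracting $\mu_a=E[w^\top\eta\mid A=a]$ proves the identity.

Now apply the identity under $P_t$, with $c$ calibrated under $P$ and $\widetilde\eta$ equal to the regression under $P$. The first factor is $O(t)$ uniformly, and the second is $O(t)$ in $L_1$. Hence
$$\mu_a(P_t)=E_t[U_a(c,\eta)]+O(t^2)=\mu_a+tE[U_a(c,\eta)s]+o(t).$$
The chain rule completes the proof. ∎

Let $\mathcal N_k$ be the space of square-integrable functions $g(O)$ such that

(i) $g$ has degree at most $k$;

(ii) $E[g\mid Y,Z]=0$;

(iii) $E[g(r)\mid Z]=0$ for each $r\in\mathcal R(Z)$.

**Lemma 2.** *If $P\in\mathcal M_k$ satisfies Assumption 4(1), the gradients are exactly the functions $\phi+(A-\pi_1)b(B)+g$, with $b$ square-integrable and $g\in\mathcal N_k$. Consequently,*
$$v_k=\min_{g\in\mathcal N_k}E[(\phi+g)^2].$$

*Proof.* Since $\phi$ is a gradient, it suffices to describe the mean-zero functions $\psi(O)$ that are orthogonal to $\mathcal S_k$.

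Let $\psi$ be such a function. Scores $s(Y,Z)$ with $E[s\mid Z]=0$ show that $E[\psi\mid Y,Z]=E[\psi\mid Z]$. Scores $s(B)$ show that $E[\psi\mid B]=0$. Hence $E[\psi\mid Y,Z]=(A-\pi_1)b(B)$ for some $b$. Functions of this form are orthogonal to $\mathcal S_k$. Therefore $g=\psi-(A-\pi_1)b(B)$ is also orthogonal to $\mathcal S_k$, and it satisfies (ii).

Let $g^\perp$ be the residual from the least-squares regression of $g$ on $\{R^S:0\le|S|\le k\}$, conditionally on $(Y,Z)$. For $L>0$, put
$$s=g^\perp I\Big\{\max_{r\in\mathcal R(Z)}|g^\perp(r,Y,Z)|\le L\Big\}.$$
Then $E[R^Ss\mid Y,Z]=0$ for $0\le|S|\le k$. So $s\in\mathcal S_k$, and $0=E[gs]=E[s^2]$. Letting $L\to\infty$ proves (i).

Next, let $d(r,Z)$ be bounded and sum to zero over $\mathcal R(Z)$. Put $s=d(R,Z)/p(R\mid Y,Z)$, where $p(r\mid Y,Z)=P(R=r\mid Y,Z)$. This function is bounded, $E[s\mid Y,Z]=0$, and $E[R^Ss\mid Y,Z]=\sum_rr^Sd(r,Z)$. So $s\in\mathcal S_k$, and
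$$0=E[gs]=E\Big[\sum_rd(r,Z)\,E[g(r)\mid Z]\Big].$$
Thus $E[g(r)\mid Z]$ is constant in $r$. Its average under $p(\cdot\mid Z)$ is zero by (ii) and (S2), which proves (iii).

Conversely, let $g\in\mathcal N_k$ and take any path. Applying (S2) under $P_t$ gives
$$E_t[g\mid Z]=\sum_rp_t(r\mid Z)E_t[g(r)\mid Z].$$
By (ii) and (S2), $\sum_rp(r\mid Z)g(r)=0$ almost surely. Together with (iii), this yields
$$E_t[g\mid Z]=\sum_r\{p_t(r\mid Z)-p(r\mid Z)\}\{E_t[g(r)\mid Z]-E[g(r)\mid Z]\}.$$
Hence $E_t[g]=O(t^2)$, and so $E[gs]=0$.

Finally, $E[\phi+g\mid Z]=\phi_B$, so $(A-\pi_1)b(B)$ is orthogonal to $\phi+g$. The variance is therefore smallest at $b=0$. ∎

### B.2 Proof of Theorem 1

By Lemma 2, parts 1 and 2 follow if $\mathcal N_1=\{0\}$. Let $g\in\mathcal N_1$, fix $j$, and define
$$u_j(r)=g(r)-E[g(r)\mid Y_{-j},Z].$$
This is affine in $r$ by (i). It vanishes when $r_j=0$, because $g(r)$ then does not involve $Y_j$. By Assumption 4(2), $u_j(r)=r_j\beta_j(Y,Z)$ for some $\beta_j$.

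By (ii) and (S2), $\sum_rp(r\mid Z)g(r)=0$. Therefore
$$0=\sum_rp(r\mid Z)u_j(r)=\kappa_j\beta_j,$$
and $u_j=0$. This holds for every $j$, so Assumption 4(3) makes each $g(r)$ a function of $Z$. By (iii), $g=0$.

For part 3, note that part 1 provides $s_l\in\mathcal S_1$ with $E[s_l\mid O]\to\phi$ in $L_2$. Let $\bar s_l$ be the average of $s_l$ over all relabelings of the $N$ individuals. Because $P$ is exchangeable, this averaging is an $L_2$ contraction that preserves $\mathcal S_1$, commutes with $E[\cdot\mid O]$, and fixes $\phi$. Hence $E[\bar s_l\mid O]\to\phi$. The path (S1) generated by $\bar s_l$ consists of exchangeable laws. So $\phi$ is the efficient gradient in the submodel as well. ∎

### B.3 Proof of Proposition 1

For some $j$, there is an affine function $\ell$ on the support that vanishes when $r_j=0$ and is not a multiple of $r_j$. After subtracting a multiple of $r_j$, we have $E[\ell(R)]=0$ and $E[\ell(R)^2]>0$. Since $\ell$ is affine, $E[\ell(R)R_l]\ne0$ for some $l$. Moreover $l\ne j$, because $E[\ell(R)R_j]=E[\ell(R)]=0$.

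Let $\Sigma$ be the identity matrix, except that $\Sigma_{jl}=\Sigma_{lj}=1/2$. Then $g=\omega\ell(R)e_j$ belongs to $\mathcal N_1$, and
$$E[g\phi]=E[\omega^2]\,\frac{E[\ell(R)R_l]}{2N\kappa_l}\ne0.$$
Lemma 2 gives $v_1<v^{\rm dr}$. ∎

### B.4 Proof of Theorem 2

Rescale the outcomes so that $v^{\rm dr}=1$, and write $c=c^{\rm dr}$.

For the upper bound, average $U_1(c,\eta)-U_0(c,\eta)$ over clusters, using the nuisance functions of $P$. By Lemma 1, this estimator is unbiased on $\mathcal U_\varepsilon$. Its variance is at most $E_{P'}[\phi^2]/m\le(1+\varepsilon)/m$. We prove the lower bound in four steps.

*Step 1: a least favorable score.* Work conditionally on $Z$, and let $\mathcal L$ be the space of mean-zero affine functions of $R$. Write $x\in\mathcal L$ as $\beta(R_j-\kappa_j)+x'$, where $x'$ is a mean-zero function of $R_{-j}$. By Assumption 6(1),
$$E[(1-R_j)x^2]=E[(1-R_j)(x'-\beta\kappa_j)^2]\ge\delta\{E[x'^2]+\beta^2\kappa_j^2\}.$$
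By the triangle and Cauchy–Schwarz inequalities,
$$E[x^2]\le\big\{\|x'\|_2+|\beta|\sqrt{\kappa_j(1-\kappa_j)}\big\}^2\le\{E[x'^2]+\beta^2\kappa_j^2\}/\kappa_j.$$
Thus $E[(1-R_j)x^2]\ge\delta^2E[x^2]$ on $\mathcal L$. There is consequently a unique $\ell_j\in\mathcal L$ with
$$E[(1-R_j)\ell_jx]=-E[(\Sigma c)_jx]\quad\text{for all }x\in\mathcal L.\tag{S3}$$
Taking $x=\ell_j$ shows that $\|\ell_j\|_2\le\delta^{-2}\|(\Sigma c)_j\|_2$.

Put $\zeta_j=(1-R_j)\ell_j$, and define
$$s=\phi+\omega\,\zeta^\top\Sigma^{-1}e=\phi_B+\omega\,(\Sigma c+\zeta)^\top\Sigma^{-1}e.$$
Since $R$ and $Y$ are independent given $Z$, we have $E[s\mid Z]=\phi_B$. For the same reason, (S3) gives $\mathrm{Cov}(R_l,s\mid Y,Z)=0$ for every $l$.

The variable $(\Sigma^{-1}e)_j$ is proportional to the residual from the linear regression of $e_j$ on $e_{-j}$. By Assumption 5, it has mean zero given $(Y_{-j},R,Z)$. As $\zeta_j=0$ unless $Y_j$ is missing, it follows that $E[s\mid O]=\phi$.

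*Step 2: its fourth moment.* Let the eigenvalues of $\Sigma$ lie in $[\lambda,\chi\lambda]$. By Assumption 6(2),
$$E[(\zeta^\top\Sigma^{-1}e)^4\mid R,Z]\le K^4\lambda^{-2}|\zeta|^4.$$
By Minkowski's inequality, Assumption 6(2) and Step 1,
$$E[|\zeta|^4\mid Z]^{1/2}\le K^2\sum_jE[\ell_j^2\mid Z]\le K^2\delta^{-4}\chi\lambda\,E[c^\top\Sigma c\mid Z].$$
Since $\mathrm{Var}(\phi\mid Z)=\omega^2E[c^\top\Sigma c\mid Z]$, Assumption 6(3) gives
$$E[(s-\phi)^4]\le K^8\delta^{-8}\chi^2E[\mathrm{Var}(\phi\mid Z)^2]\le K^{12}\delta^{-8}\chi^2.$$
Hence $\|s\|_4\le J:=2K^3\delta^{-2}\sqrt\chi$.

*Step 3: a bounded score that preserves rMAR exactly.* Write $s=s_1+s_2+s_3$, where
$$s_1=\phi_B,\qquad s_2=E[s\mid Y,Z]-\phi_B,\qquad s_3=s-E[s\mid Y,Z].$$
Each term has $L_4$ norm at most $2J$. Let $s_i'=s_iI\{|s_i|\le L\}$, so that $\|s_i-s_i'\|_2\le4J^2/L$. Set $\widetilde s_1=s_1'-E[s_1']$ and $\widetilde s_2=s_2'-E[s_2'\mid Z]$.

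We correct $s_3'$ by the duality argument commonly used with Khintchine's inequality. Fix $(Y,Z)$, and let
$$d=\min\big\{L,\;E[(s_3-s_3')^2\mid Y,Z]^{1/2}\big\}.$$
For every affine $x(R)$, Step 1 gives $E[s_3x\mid Y,Z]=0$. Therefore, with norms conditional on $Z$,
$$|E[s_3'x\mid Y,Z]|\le d\|x\|_2\le K^2d\|x\|_1.$$
The last step combines Assumption 6(2) with Hölder's inequality $\|x\|_2\le\|x\|_1^{1/3}\|x\|_4^{2/3}$.

By the Hahn–Banach theorem, there is a function $u$ of $R$ with $|u|\le K^2d$ and $E[ux\mid Y,Z]=E[s_3'x\mid Y,Z]$ for all affine $x$. These are finitely many linear constraints. We choose the solution of least Euclidean norm, which is measurable in $(Y,Z)$.

Set $\widetilde s_3=s_3'-u$ and $\widetilde s=\widetilde s_1+\widetilde s_2+\widetilde s_3$. Then
$$\|\widetilde s\|_\infty\le6K^2L,\qquad\|\widetilde s-s\|_2\le16K^2J^2/L.$$
Choose $L=16K^2J^2/\varepsilon$, and let $G=96K^4J^2$. This gives $\|\widetilde s-s\|_2\le\varepsilon$ and $\|\widetilde s\|_\infty\le G/\varepsilon$.

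*Step 4: the risk bound.* For $|t|\le h:=\varepsilon^2/G$, let $dP_t=(1+t\widetilde s)\,dP$. Assumption 2 holds under $P_t$, because $E[\widetilde s\mid Z]=\widetilde s_1(B)$. Also $P_t(R_j=1\mid Y,Z)=\kappa_j$, because $\widetilde s_3$ is conditionally orthogonal to $1$ and $R_j$. So $P_t\in\mathcal U_\varepsilon$.

Let $s_O=E[\widetilde s\mid O]$, $\sigma^2=E[s_O^2]$ and $\beta=E[\phi s_O]$. By Lemma 1, $\Delta(P_t)=\Delta(P)+t\beta$ exactly. Since $\|s_O-\phi\|_2\le\varepsilon$, we have $\sigma\ge1/2$. The squared distance from $\phi$ to the span of $s_O$ is $1-\beta^2/\sigma^2$, so also $\beta^2/\sigma^2\ge1-\varepsilon^2$.

The observed-data information is $I(t)=E[s_O^2/(1+ts_O)]$, and so
$$\{I(t)+I(-t)\}/2\le\sigma^2/(1-\varepsilon^2).$$
Take $\xi(t)=15(1-t^2/h^2)^2/(16h)$, for which $\int(\xi')^2/\xi=10/h^2$.

Finally, set $\varepsilon^6=40G^2/m$. Since $G=384K^{10}\delta^{-4}\chi$, this has the form stated in the theorem. Then $10/h^2=m\varepsilon^2/4\le m\varepsilon^2\sigma^2$. By the van Trees inequality, $m$ times the maximum risk is at least
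$$\frac{1-\varepsilon^2}{(1-\varepsilon^2)^{-1}+\varepsilon^2}\ge\frac{(1-\varepsilon^2)^2}{1+\varepsilon^2}\ge1-3\varepsilon^2.\qquad∎$$

### B.5 Proof of Proposition 2

We work within arm $a$. If $|S|\le k$, then $E[h_S(Y_S)]=E[R^Sh_S(Y_S)]/\kappa_S$, which proves sufficiency.

For necessity, expand $h$ by inclusion–exclusion around a fixed point. If all mixed differences in $k+1$ distinct coordinates vanish, only terms in at most $k$ coordinates remain. Otherwise, there are a set $S$ with $|S|=k+1$ and points $y',y''$ such that $\sum_yh(y)u(y)\ne0$, where
$$u(y)=\prod_{j\in S}\big(I\{y_j=y_j'\}-I\{y_j=y_j''\}\big)\prod_{j\notin S}I\{y_j=y_j'\}.$$

Let $p(r,y)$ be the joint mass function, with marginals $p(r)$ and $p(y)$. Define
$$d(r)=p(r)-(-1)^{\#\{j\in S:\,r_j=0\}}\,P(R_S=\mathbf 1,\,R_{-S}=r_{-S}),$$
$$p_t(r,y)=p(r,y)+t\,d(r)u(y).$$
For small $|t|$, $p_t$ is a probability mass function.

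If $|T|\le k$, some $j\in S$ lies outside $T$, and summing over $r_j$ cancels the alternating term in $\sum_rr^Td(r)$. Thus
$$\sum_rr^Tp_t(r,y)=\kappa_T\{p(y)+tu(y)\},$$
including for $T=\emptyset$. So $p_t$ satisfies Assumption 3, and it changes $E[h(Y)]$.

The observed-data law is unchanged. If $r_S=\mathbf 1$, then $d(r)=0$. Otherwise some $Y_j$ with $j\in S$ is missing, and $u$ sums to zero over $y_j$. ∎

### B.6 Proof of Theorem 3

*Part 1.* For $g\in\mathcal N_k$, define $\gamma(r,Z)=\Sigma^{-1}E[e\,g(r)\mid Z]$. By Assumption 5, the conditional mean of $e$ given $Z$ and the outcomes observed under $r$ is $\Sigma H_re$. Since $g(r)$ depends only on those variables,
$$\gamma(r,Z)=H_rE[e\,g(r)\mid Z].$$
Hence $\gamma$ vanishes in the missing coordinates. By (i), $\gamma\in\mathcal C_k$, and by (ii) and (S2), $E[\gamma\mid Z]=0$.

Given $(R,Z)$, the residual $g-\gamma^\top e$ is orthogonal to $e$ by construction, and to constants by (iii). Therefore
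$$E[(\phi+g)^2]\ge E\big[\{\phi_B+(\omega c^{\rm dr}+\gamma)^\top e\}^2\big]\ge E[\phi_B^2]+E[\omega^2V_k(Z)].$$
Equality holds for $g=\omega(c-c^{\rm dr})^\top e\in\mathcal N_k$, where $c$ minimizes (2). Lemma 2 gives the formula for $v_k$.

Let $\bar H=E[H_R\mid Z]$, which is positive definite because every $\kappa_j>0$. For any $c$ supported on the observed coordinates and any vector $l$,
$$c^\top\Sigma c\ge2l^\top c-l^\top H_Rl,$$
with equality at $c=H_Rl$. Taking $l=\bar H^{-1}w$ and averaging shows that $V_\infty=w^\top\bar H^{-1}w$.

*Part 2.* Since $D_r(D_r\Sigma D_r)^i=(D_r\Sigma)^iD_r$, the entries of $Q_r$ have degree at most $k$ in $r$. Every eigenvalue $x$ of an observed block of $\Sigma$ lies in $[\lambda,\chi\lambda]$, where $|1-xq(x)|\le\theta_k<1$. It follows that
$$q(x)>0,\qquad xq(x)^2\le2q(x)-(1-\theta_k^2)/x.$$

By the first inequality, $\bar Q=E[Q_R\mid Z]$ is positive definite, so $c^{(k)}$ is a calibrated element of $\mathcal C_k$. By the second,
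$$Q_r\Sigma Q_r\preceq2Q_r-(1-\theta_k^2)H_r.$$
With $l=\bar Q^{-1}w$, we obtain
$$V_k\le E[c^{(k)\top}\Sigma c^{(k)}\mid Z]\le2l^\top w-(1-\theta_k^2)\,l^\top\bar Hl\le\frac{V_\infty}{1-\theta_k^2},\tag{S4}$$
where the last step maximizes over $l$. Together with part 1, this proves (3).

*Part 3.* Take no covariates, a fixed $N$, and normal outcomes with $\Sigma=I+\tau\mathbf 1\mathbf 1^\top$, where $\tau=(\chi-1)/N$. Let $R$ be exchangeable with full support and have the same law in both arms. Then $\phi_B=0$ and $v_\infty/v_k=V_\infty/V_k$. Write $n=\sum_jR_j$ and $x=1+\tau n$. Since $H_R\mathbf 1=R/x$, we have $V_\infty=1/E[n/x]$.

Let $c\in\mathcal C_k$ be calibrated. By exchangeability, $E[R^S\mid n]$ is a polynomial of degree $|S|$ in $n$. So $E[\mathbf 1^\top c\mid n]$ is a polynomial of degree at most $k$, and it vanishes at $n=0$. Write it as $n\psi(x)$, with $\deg\psi\le k-1$. Calibration gives $E[n\psi(x)]=1$.

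For $n\ge1$, the Cauchy–Schwarz inequality gives $c^\top\Sigma c\ge(\mathbf 1^\top c)^2x/n$. By Jensen's inequality, $E[c^\top\Sigma c]\ge E[nx\psi(x)^2]$. Let $\nu$ be the law of $x$ reweighted in proportion to $n/x$. Then
$$\frac{V_\infty}{V_k}\le\sup_\psi\frac{(\int x\psi\,d\nu)^2}{\int(x\psi)^2\,d\nu}=1-\min_\psi\int(1-x\psi)^2\,d\nu.\tag{S5}$$

Take $\lambda=1$, and let $1=x_0<\dots<x_k=\chi$ be the points at which $1-x_iq(x_i)=(-1)^i\theta_k$. Let $L_i$ be the Lagrange basis polynomials for these points. Then $L_i(0)$ has sign $(-1)^i$, and for every $\psi$ of degree at most $k-1$,
$$1=\sum_iL_i(0)\{1-x_i\psi(x_i)\}.$$
Taking $\psi=q$ shows that $\nu^*\{x_i\}=\theta_k|L_i(0)|$ defines a probability measure. For general $\psi$, the same identity gives $\int|1-x\psi|\,d\nu^*\ge\theta_k$, and hence $\int(1-x\psi)^2\,d\nu^*\ge\theta_k^2$.

Every strictly positive law on the grid $\{1+\tau n:1\le n\le N\}$ arises as $\nu$ for some full-support law of $n$. We can therefore arrange that $\nu\to\nu^*$ weakly as $N\to\infty$. The minimum in (S5) then converges to its value under $\nu^*$, because the Gram matrix of $x,\dots,x^k$ under $\nu^*$ is nonsingular. Thus $\limsup V_\infty/V_k\le1-\theta_k^2$. ∎

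### B.7 Proof of Theorem 4

Fix a fold and condition on its training data. We have
$$U_a(\widehat c,\widehat\eta)-U_a(c,\eta)=\Big(w-\frac{I\{A=a\}}{\pi_a}\widehat c\Big)^{\!\top}(\widehat\eta-\eta)(a,B)+\frac{I\{A=a\}}{\pi_a}(\widehat c-c)^\top e.$$
By Assumption 7, this difference has $L_2$ norm $o_p(1)$. By Lemma 1 and the Cauchy–Schwarz inequality, its mean is $o_p(m^{-1/2})$. Chebyshev's inequality then shows that its average over the fold is $o_p(m^{-1/2})$.

Summing over folds and applying the delta method shows that $\widehat\Delta$ is asymptotically linear with influence function $\phi_c$. This is a gradient by Lemma 1, so $\widehat\Delta$ is regular and asymptotically normal.

By Markov's inequality, the empirical mean square of the displayed difference is $o_p(1)$. The law of large numbers and the continuity of the gradient of $f$ give $\widehat v\xrightarrow{P}E[\phi_c^2]$.

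Under Assumption 5, $E[\phi_c^2]=E[\phi_B^2]+E[\omega^2c^\top\Sigma c]$. The remaining claims follow from (S4) and Theorem 3(1). ∎
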